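# The iteration count of monotone overlapping two-stage methods for irreducible singular M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how overlap and inner iterations affect the speed of parallel two-stage methods for consistent systems with an irreducible singular M-matrix, such as those of Markov chains. No symmetry is assumed. For any subdomains and any budget of inner block Gauss–Seidel sweeps, we determine how many outer iterations the best monotone method needs to halve the componentwise relative error from every initial vector. The answer is exact up to a factor $O(k)$, where $k$ is the largest number of subdomains sharing an unknown. It is attained by the alternating two-stage method when means are taken over the inner iterates, the subdomains and the outer iterates. For this method, more overlap or more sweeps can increase the count only by a factor $O(k)$. The customary shifted method behaves differently. With exact subdomain solves, equal weights, bounded $k$ and a fixed shift, overlap can square the count and divide the spectral gap by $n^2$, where $n$ is the order of the matrix. Both orders are the worst possible. With two or more unaveraged inner iterations the slowdown is unbounded.

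## 1. Introduction

Let $A$ be an irreducible singular M-matrix of order $n$, and let

$$Ax=b \tag{1}$$

be consistent. The main example is the stationary distribution of a Markov chain, for which $b=0$.

Divide the unknowns into at least two consecutive blocks, possibly of size one. Let $W_1,\dots,W_p$ be *subdomains*, that is, nonempty proper subsets of $\{1,\dots,n\}$ which are unions of blocks and together cover all indices. Let $k$ be the largest number of subdomains with a common index. Choose nonnegative diagonal matrices $E_i$, vanishing outside $W_i$, with $\sum_iE_i=I$, and put

$$\omega=\min\{(E_i)_{yy}: y\in W_i,\ 1\le i\le p\}.$$

When shared components receive equal weights, $\omega=1/k$.

Starting from $x^{(l)}$, process $i$ performs $q$ symmetric block Gauss–Seidel iterations on $W_i$ and keeps the other components fixed. These are $2q$ sweeps, alternately forward and backward. Call their results $x_i^{l,1},\dots,x_i^{l,2q}$. The overlapping algorithms of Migallón, Migallón and Penadés [1] use equal weights and a shift $0<\delta<1$. Apart from normalization, they set

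$$x^{(l+1)}=(1-\delta)x^{(l)}+\delta\sum_{i=1}^pE_i\,x_i^{l,2q}. \tag{2}$$

For nonsingular M-matrices, there are comparison theorems showing that overlap is beneficial under suitable hypotheses [2–4]. For Markov chains, Schwarz methods are analyzed in [5–7], and the effect of overlap is examined numerically in [1,6,7]. The classical comparison of convergence factors fails for singular matrices [8], and the known substitutes need another partial order [9] or special structure [10]. The dependence of the convergence rate on overlap is singled out in [1] as an open question, particularly for singular systems. That paper also finds the useful amount of overlap to be problem dependent, and the best number of inner iterations hard to predict.

To address these questions we consider, besides (2), the *averaged method*

$$x^{(l+1)}=\sum_{i=1}^pE_i\,\frac1{2q}\sum_{t=1}^{2q}x_i^{l,t},\qquad \bar x^{(m)}=\frac1m\sum_{l=1}^m x^{(l)}, \tag{3}$$

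whose output is $\bar x^{(m)}$. It uses the same sweeps and the same communication as (2). We allow $q=\infty$, meaning that the local results in (2) and (3) are replaced by exact solutions on the subdomains.

We define a number $\Lambda$, depending on $A$, the subdomains and $q$, which cannot increase when the subdomains or $q$ grow. Our results are the following.

1. Every monotone method with these resources needs at least $\Lambda/8$ outer iterations to halve the error in the worst case. Method (3) with equal weights needs at most $\lceil80k\Lambda\rceil$ (Theorems 1 and 2). The constants do not depend on $A$, $n$, $p$ or $q$.
2. Within a factor $O(k)$, $\Lambda$ is the cost of making two random walks meet (Theorem 3). For nearly completely decomposable chains, this gives the order of the count as a function of both the overlap and $q$ (Theorem 5).
3. For exact solves and fixed $\delta$ and $\omega>0$, we find the exact order of the largest slowdown that overlap can cause in (2) (Theorem 4 and Example 1). For finite $q\ge2$ there is no bound (Example 2).

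The class of monotone methods is defined in Section 2. It allows arbitrary nonnegative weights, varying inner counts, delays and adaptive choices. It excludes over-relaxation, Krylov acceleration and aggregation.

Several tools come from earlier work. The description of Schwarz methods by exit times is due to Lions [11], and a description of Gauss–Seidel sweeps by walks appears in [10]. The links between Cesàro means, couplings and stopping rules are developed in [12,13]. For $q=\infty$, $\Lambda$ is a max norm version of a linear regularity constant [14]. Turning an error bound into convergence of restarted means is a familiar device; see [15]. The main new step is Lemma 5, which shows that the local corrections in (3) cannot nearly cancel when they are assembled.

Section 2 contains definitions and auxiliary results, and Section 3 the convergence theorems. Section 4 treats examples and an application. Conclusions are drawn in Section 5.

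## 2. Notation and preliminaries

The null space of $A$ is spanned by a positive vector $v$, and every proper principal submatrix of $A$ is a nonsingular M-matrix [17, Theorem 6.4.16]. The methods considered are invariant under positive diagonal scaling of the unknowns. For the analysis we therefore replace $A$ by $A\,\mathrm{Diag}(v)$, so that $Ae=0$ with $e=(1,\dots,1)^T$.

We write $\|\cdot\|$ for the max norm and measure an error $f=x-x^*$ by

$$[f]=\min_{c\in\mathbb R}\|f-ce\|=\tfrac12(\max f-\min f).$$

In the original variables, this is the distance to the solution set of (1), with each component measured relative to $v$. Absolute values and inequalities are componentwise.

Write

$$A=D(I-L-U),\qquad P=L+U,\qquad \beta=LUe,$$

where $D$ is the block diagonal of $A$, and $L$ and $U$ are strictly block lower and upper triangular. The matrices $D^{-1}$, $DL$ and $DU$ are nonnegative. Hence $L,U\ge O$, the matrix $P$ is row stochastic, $0\le\beta\le e$, and $D\beta\ge0$.

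**Lemma 1.** *Let $G$ be a proper subset of the indices which is a union of blocks, and let $|u|\le\mu e$ outside $G$. Then $\|u\|\le\mu$ in each of the following cases.*

*(a) $u=Pu$ on $G$.*

*(b) $\|w\|\le\mu$, and either $u=Lu+Uw$ on $G$ or $u=Uu+Lw$ on $G$.*

**Proof.** In (a), $u_G=-A_{GG}^{-1}A_{GG^c}u_{G^c}$, and the matrix acting on $u_{G^c}$ is nonnegative with unit row sums. In (b), use $(L+U)e=e$ and induction on the blocks, in increasing or decreasing order. $\square$

For a row stochastic matrix $S$, put

$$S_\delta=(1-\delta)I+\delta S,\qquad \bar S_m=\frac1m\sum_{l=1}^mS^l .$$

Let $N(S)$ be the least $l$ such that $[S^lf]\le[f]/2$ for all $f$. Let $\gamma(S)$ be the spectral radius of $S$ on $\mathbb R^n/\mathrm{span}\{e\}$. This is the asymptotic convergence factor, and $1-\gamma(S)$ is the spectral gap. Finally, let $\kappa(S)\le\infty$ be the least constant such that

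$$[f]\le\kappa(S)\,\|(I-S)f\|\quad\text{for all }f.$$

**Lemma 2** ([18]). *Every eigenvalue $\lambda$ of a stochastic matrix of order $n\ge2$ satisfies $|\mathrm{Im}\,\lambda|\le(1-\mathrm{Re}\,\lambda)\cot(\pi/n)$.*

The next estimates are essentially known; see [16] for (b) and [19] for (d). We prove them in the form needed.

**Lemma 3.** *Let $S$ be row stochastic of order $n$, with $\kappa=\kappa(S)<\infty$, and let $0<\delta<1$. Then*

*(a) $[\bar S_mf]\le2\kappa[f]/m$;*

*(b) $N(S_\delta)\le4\kappa^2/(\delta(1-\delta))$;*

*(c) $1-\gamma(S_\delta)\ge\delta(1-\delta)/(n\kappa)$;*

*(d) $\kappa\,(1-\gamma(S))\le n$.*

**Proof.** In (a) and (b) we may assume $\|f\|=[f]$. Part (a) follows from $(I-S)\bar S_m=(S-S^{m+1})/m$.

For (b), let $p_j=\binom{l+1}{j}\delta^j(1-\delta)^{l+1-j}$. Then

$$(I-S)S_\delta^l=\sum_{j=0}^{l+1}p_j\,\frac{(l+1)\delta-j}{(l+1)\delta(1-\delta)}\,S^j .$$

The Cauchy–Schwarz inequality gives $[S_\delta^lf]\le\kappa[f]/\sqrt{(l+1)\delta(1-\delta)}$, and (b) follows.

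For (c), the eigenvalue $1$ is simple because $S$ is stochastic and $\kappa<\infty$. Let $\pi^T$ be the stationary distribution of $S$. Let $Sf=\lambda f$ with $\lambda\ne1$, where $f$ is scaled so that a component of largest modulus equals $1$. Since $\pi^Tf=0$, we have $[\mathrm{Re}f]\ge1/2$. Also $\|(I-S)\mathrm{Re}f\|\le|1-\lambda|$, so $|1-\lambda|\ge1/(2\kappa)$. By Lemma 2,

$$1-\mathrm{Re}\,\lambda\ge|1-\lambda|\sin(\pi/n)\ge1/(n\kappa).$$

Now use $|1-\delta+\delta\lambda|^2\le1-2\delta(1-\delta)(1-\mathrm{Re}\,\lambda)$.

For (d), let $Z=\lim_{s\uparrow1}\big((I-sS)^{-1}-e\pi^T/(1-s)\big)$ be the group inverse of $I-S$. Each column of $(I-sS)^{-1}$ is largest on the diagonal, so $Z_{jj}\ge Z_{yj}$. If $g=(I-S)f$, then up to an additive constant $f(y)=-\sum_j(Z_{jj}-Z_{yj})g(j)$. Since $Ze=0$, this gives $\kappa\le\mathrm{tr}\,Z=\sum_{\lambda\ne1}(1-\lambda)^{-1}$, which implies (d). $\square$

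We now describe the methods against which (3) is compared.

**Definition 1.** A *local step* on $W_i$ is a map $x\mapsto x+B(b-Ax)$ such that $B\ge O$, $I-BA\ge O$, and $B$ vanishes outside $W_i\times W_i$. It has *cost at most* $c$ if $BD\beta\le ce$.

The matrix $I-BA$ of a local step is row stochastic. The identity is a local step, and so is an exact solve on any subset of $W_i$.

**Lemma 4.** *A succession of $t$ block Jacobi, forward block Gauss–Seidel or backward block Gauss–Seidel sweeps, on arbitrary subsets of $W_i$, is a local step of cost at most $t$.*

**Proof.** The composition of two local steps on $W_i$ has $B=B_2+(I-B_2A)B_1$. It is therefore a local step, and costs are subadditive.

A single sweep has a nonnegative iteration matrix. Its matrix $B$ is the inverse, padded with zeros, of a principal submatrix of $M=D$, $D(I-L)$ or $D(I-U)$. These are nonsingular M-matrices, so $O\le B\le M^{-1}$. Since $Ue=(I-L)e$ and $Le=(I-U)e$, the vector $M^{-1}D\beta$ is, respectively,

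$$\beta\le e,\qquad (I-L)^{-1}LUe=Le\le e,\qquad (I-U)^{-1}LUe\le(I-U)^{-1}Le=e.\qquad\square$$

The lemma remains true if the block updates are under-relaxed, or approximated by point Gauss–Seidel iterations started from the current values. These changes preserve both nonnegativity conditions and decrease $B$.

**Definition 2.** A *monotone method* for the given subdomains and $q$ produces, at each outer iteration, finitely many vectors of the form $\sum_aF_a\,\mathcal S_a(x_a)$, one of which is its output. Here the $F_a$ are nonnegative diagonal matrices with sum $I$. Each $x_a$ is the initial vector or a vector produced at an earlier iteration. Each $\mathcal S_a$ is a local step of cost at most $2q$ on some subdomain. All choices may depend on the data and on the history.

The *iteration count* of a method is the least $l$ such that, for every initial vector, $l$ outer iterations reduce $[\,\cdot\,]$ of the error by half or more. Methods (2) and (3) are monotone. So are their versions with smaller subdomains or fewer sweeps.

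**Definition 3.** A vector $f$ is *feasible* if for each $i$ there is a vector $h_i$ with

$$\|f-h_i\|\le1,\qquad |Ah_i|\le q^{-1}D\beta\ \text{ on }W_i, \tag{4}$$

where $q^{-1}=0$ if $q=\infty$. We put $\Lambda=\max\{[f]:f\text{ feasible}\}$.

Thus $\Lambda$ measures how large an error can be while it is close, on every subdomain, to an approximate local solution.

Since $D^{-1}\ge O$, condition (4) gives $|(I-P)h_i|\le\beta/q$ on $W_i$, and hence $\|(I-P)f\|\le3$. The feasible vectors therefore form a polyhedron which is bounded modulo $e$, and the maximum exists. Taking $h_i=0$ shows that $\Lambda\ge1$. Enlarging the subdomains or $q$ strengthens (4), so it cannot increase $\Lambda$.

## 3. Convergence

We begin with the lower bound.

**Theorem 1.** *There is an initial error $f$, with $[f]=\Lambda$, such that the error $f^{(l)}$ of every monotone method after $l$ outer iterations satisfies $[f^{(l)}]\ge\Lambda-4l$. Hence every monotone method has iteration count at least $\Lambda/8$. If $q=\infty$, these bounds improve to $\Lambda-2l$ and $\Lambda/4$.*

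**Proof.** Let $f$ be feasible with $[f]=\Lambda$, and consider a local step on $W_i$ of cost at most $2q$. Since $I-BA$ is stochastic, $\|BA(f-h_i)\|\le2$. Moreover $|BAh_i|\le q^{-1}BD\beta\le2e$, and this term vanishes if $q=\infty$. Therefore

$$\|BAf\|\le4, \tag{5}$$

with $2$ in place of $4$ if $q=\infty$. For any error $f'$ it follows that

$$\|(I-BA)f'-f\|\le\|f'-f\|+4 .$$

Componentwise convex combinations preserve bounds on the distance to $f$. By induction, all errors produced in $l$ iterations lie within $4l$ of $f$, or within $2l$ if $q=\infty$. $\square$

Let $T$ be the iteration matrix of the map $x^{(l)}\mapsto x^{(l+1)}$ in (3). Fix an error $f$ and put

$$r=(I-P)f,\qquad g=(I-T)f.$$

Suppose that $q<\infty$. After $t$ sweeps on $W_i$ the error is $f-z_i^t$. Here $z_i^0=0$, every $z_i^t$ vanishes outside $W_i$, and on $W_i$

$$z_i^{2t-1}=r+Lz_i^{2t-1}+Uz_i^{2t-2},\qquad z_i^{2t}=r+Lz_i^{2t-1}+Uz_i^{2t}. \tag{6}$$

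For $1\le t\le q$, set $\alpha_t=1-1/t$ and

$$u_i^t=\frac1t\sum_{s=1}^tz_i^{2s-1},\qquad w_i^t=\frac1t\sum_{s=1}^tz_i^{2s},\qquad \hat w_i^t=\alpha_tw_i^{t-1},$$

with $w_i^0=0$. Averaging (6) gives, on $W_i$,

$$u_i^t=r+Lu_i^t+U\hat w_i^t,\qquad w_i^t=r+Lu_i^t+Uw_i^t. \tag{7}$$

The assembled correction is

$$g=\sum_jE_jg_j,\qquad g_j=\tfrac12(u_j^q+w_j^q). \tag{8}$$

The next lemma bounds all the partial means by $g$ alone.

**Lemma 5.** *Let $q<\infty$ and $\omega>0$, and put $\varphi_t=\max\{q-1-t,0\}/q$. Let $\theta$ be the least number such that*

$$\|u_i^t\|,\ \|w_i^t\|\le\theta(5+\varphi_t),\qquad 1\le i\le p,\quad 1\le t\le q. \tag{9}$$

*Then $\theta\le2\|g\|/\omega$.*

**Proof.** We have $\varphi_q=\varphi_{q-1}=0$ and, for $1\le t\le q$,

$$\alpha_t\varphi_{t-1}+\frac1t=\frac{q-t+1}{q}\le\varphi_t+\frac2q. \tag{10}$$

Fix $i$ and $j$. Let $\chi=0$ if $i=j$ and $\chi=1$ otherwise. We claim that for $1\le s,t\le q$, with $\psi=4+\chi+\varphi_s+\varphi_t$,

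$$\|\hat w_i^s-\hat w_j^t\|\le\theta(\psi-2/q), \tag{11}$$

$$\|u_i^s-u_j^t\|,\ \|w_i^s-w_j^t\|\le\theta\psi. \tag{12}$$

We use induction on $s+t$, and by symmetry assume $s\le t$. In the identity

$$\hat w_i^s-\hat w_j^t=\alpha_s(w_i^{s-1}-w_j^{t-1})-(\alpha_t-\alpha_s)w_j^{t-1},$$

every term with a superscript $0$ has coefficient $0$. By (9), (10) and the induction hypothesis, the norm of this vector is at most $\theta$ times

$$\begin{aligned}
&\alpha_s(4+\chi+\varphi_{s-1}+\varphi_{t-1})+(\alpha_t-\alpha_s)(5+\varphi_{t-1})\\
&\quad=4+\alpha_s\chi+\Big(\alpha_s\varphi_{s-1}+\frac1s\Big)+\Big(\alpha_t\varphi_{t-1}+\frac1t\Big)-\frac6t\\
&\quad\le\psi+\frac4q-\frac6t\le\psi-\frac2q .
\end{aligned}$$

This proves (11).

Outside $G=W_i\cap W_j$, the two differences in (12) vanish if $i=j$. If $i\ne j$, then at each index outside $G$ one of their two terms vanishes, so they are bounded there by $\theta\psi$ in view of (9). On $G$, equation (7) gives

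$$\begin{aligned}
u_i^s-u_j^t&=L(u_i^s-u_j^t)+U(\hat w_i^s-\hat w_j^t),\\
w_i^s-w_j^t&=L(u_i^s-u_j^t)+U(w_i^s-w_j^t).
\end{aligned}$$

Two applications of Lemma 1(b) prove (12) and complete the induction.

We also need two mixed differences. We have

$$\hat w_i^s-w_j^q=\alpha_s(w_i^{s-1}-w_j^q)-\frac1s w_j^q,\qquad
w_i^s-\hat w_j^q=\alpha_q(w_i^s-w_j^{q-1})+\frac1q w_i^s .$$

From (9), (10) and (12) we obtain

$$\|\hat w_i^s-w_j^q\|\le\theta(4+\chi+\varphi_s+2/q),\qquad
\|w_i^s-\hat w_j^q\|\le\theta(5+\varphi_s). \tag{13}$$

By (7) and (8), on $W_i\cap W_j$,

$$\begin{aligned}
u_i^s-g_j&=L(u_i^s-u_j^q)+\tfrac12U(\hat w_i^s-\hat w_j^q)+\tfrac12U(\hat w_i^s-w_j^q),\\
w_i^s-g_j&=L(u_i^s-u_j^q)+\tfrac12U(w_i^s-\hat w_j^q)+\tfrac12U(w_i^s-w_j^q).
\end{aligned}$$

Apply (11)–(13) and $(L+U)e=e$. In the first line the terms $\mp2/q$ cancel, and the bound is $\theta(4+\chi+\varphi_s)$. In the second line the bound is $\theta(\frac92+\frac\chi2+\varphi_s)$. Thus both differences are at most $\theta(5+\varphi_s)$ in modulus on $W_i\cap W_j$, and the bound improves by $\theta/2$ when $j=i$.

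For $y\in W_i$, multiply by $(E_j)_{yy}$ and sum over the $j$ with $y\in W_j$. Since $(E_i)_{yy}\ge\omega$,

$$|u_i^s(y)|,\ |w_i^s(y)|\le\|g\|+\theta(5+\varphi_s)-\omega\theta/2 .$$

By minimality of $\theta$, one of the left sides equals $\theta(5+\varphi_s)$ for some $i$, $s$ and $y\in W_i$. Hence $\omega\theta/2\le\|g\|$. $\square$

**Theorem 2.** *Let $\omega>0$. Then $\kappa(T)\le20\Lambda/\omega$. For every initial vector, the averaged method (3) satisfies*

$$[\bar x^{(m)}-x^*]\le\frac{40\Lambda}{\omega m}\,[x^{(0)}-x^*],\qquad m\ge1.$$

*If $q=\infty$, the constants $20$ and $40$ may be replaced by $1$ and $2$.*

**Proof.** By Lemma 3(a) it suffices to bound $\kappa(T)$. Let $q<\infty$ and define

$$h_i=f-\frac{2}{q(q+1)}\sum_{t=1}^q t\,w_i^t .$$

By (9), $\|f-h_i\|\le6\theta$. Let $\Pi_i$ be the coordinate projection onto $W_i$. From (7),

$$w_i^t-u_i^t=\Pi_iU(w_i^t-\hat w_i^t)=\Pi_iUz_i^{2t}/t .$$

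Again by (7), $(I-P)(f-w_i^t)=L(w_i^t-u_i^t)$ on $W_i$. Summing with the weights $2t/(q(q+1))$ and multiplying by $D$, we find on $W_i$

$$Ah_i=\frac2{q+1}\,DL\,\Pi_iUw_i^q .$$

Since $DL\ge O$ and $\|w_i^q\|\le5\theta$, it follows that $|Ah_i|\le10\theta\,q^{-1}D\beta$ on $W_i$. Hence $f/\eta$ is feasible for every $\eta>10\theta$. By Lemma 5,

$$[f]\le10\theta\Lambda\le20\Lambda\|g\|/\omega .$$

Now let $q=\infty$. Let $z_i$ be the exact correction, which vanishes outside $W_i$ and satisfies $Az_i=Af$ on $W_i$. Then $g=\sum_jE_jz_j$. Put $K=\max_i\|z_i\|$. Lemma 1(a) with $G=W_i\cap W_j$ gives $\|z_i-z_j\|\le K$. Evaluating

$$z_i=g+\sum_{j\ne i}E_j(z_i-z_j)$$

on $W_i$ gives $K\le\|g\|+(1-\omega)K$. With $h_i=f-z_i$ we conclude that $[f]\le K\Lambda\le\Lambda\|g\|/\omega$. $\square$

**Corollary 1.** *Use equal weights in (3). Its iteration count lies between $\Lambda/8$ and $\lceil80k\Lambda\rceil$. Consider any monotone method with a parameter $q'\le q$, each of whose subdomains is contained in some $W_i$. If its iteration count is $N'$, then that of (3) is at most $640kN'$, and at most $16kN'$ when $q=\infty$.*

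**Proof.** The other method is also monotone for $W_1,\dots,W_p$ and $q$. Apply Theorems 1 and 2. $\square$

Method (3) needs no knowledge of $\Lambda$ or $v$. If it is restarted from its output every $m\ge80k\Lambda$ iterations, it reduces the error by any factor $\varepsilon<1$ within $m\lceil\log_2(1/\varepsilon)\rceil$ iterations.

We next express $\Lambda$ through the Markov chain $(X_t)$ with transition matrix $P$. Let $\nu_t$ be the least number of intervals into which $\{0,\dots,t-1\}$ can be divided so that, during each interval, the chain stays in a single subdomain. Define the cost

$$C_t=\nu_t+\frac1q\sum_{s<t}\beta(X_s).$$

Here $\beta(y)$ is the probability of moving from $y$ to a lower block and then upward. Thus the chain pays $1$ for each subdomain it needs and, in expectation, $1/q$ for each such turn. Put

$$\Gamma=\max_{y,y'}\ \inf\big(\mathbb E_yC_\sigma+\mathbb E_{y'}C_{\sigma'}\big).$$

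The infimum is over randomized stopping times of finite mean such that $X_\sigma$, started at $y$, and $X_{\sigma'}$, started at $y'$, have the same distribution. The two walks can then be coupled to end at the same state, possibly at different times.

**Theorem 3.** *For all subdomains and all $1\le q\le\infty$, we have $\Lambda/k\le\Gamma\le500k\Lambda$.*

**Proof.** Exit times from subdomains have finite mean, because the principal submatrices of $I-P$ on the $W_i$ are nonsingular.

Let $f$ be feasible, and put $t_0=0$. At time $t_j$, select a subdomain containing $X_{t_j}$ in which the chain has stayed longest without interruption. Let $t_{j+1}$ be the next exit time from it.

Suppose that the chain stays in one subdomain during an interval starting at time $a$. A subdomain selected at a time $t_j$ in this interval contains $X_a,\dots,X_{t_j}$, but not $X_{t_{j+1}}$. So the subdomains selected during the interval are distinct and all contain $X_a$. Consequently at most $k\nu_\sigma$ of the times $t_j$ are smaller than $\sigma$.

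For every vector $h$, the process $h(X_t)+\sum_{s<t}((I-P)h)(X_s)$ is a martingale. On the event $t_j<\sigma$, apply optional stopping between $t_j$ and $\min\{t_{j+1},\sigma\}$, with the vector $h_i$ of the selected subdomain. Replacing $h_i$ by $f$ at the two ends costs at most $2$. Summation over $j$ gives

$$|\mathbb E_yf(X_\sigma)-f(y)|\le2k\,\mathbb E_y\nu_\sigma+\frac1q\,\mathbb E_y\sum_{s<\sigma}\beta(X_s)\le2k\,\mathbb E_yC_\sigma .$$

Therefore $|f(y)-f(y')|\le2k\Gamma$, and $\Lambda\le k\Gamma$.

For the other inequality, take equal weights. A *leg* starting at $y$ is the following piece of trajectory. Choose $i$ with probability $(E_i)_{yy}$, and choose a counter uniformly in $\{1,\dots,2q\}$. An odd counter decreases by one at an upward transition, and an even counter at a downward transition. The leg ends when the counter reaches zero or the chain leaves $W_i$. For $q=\infty$ there is no counter.

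Given $i$ and the initial counter $t$, the expected sum of a vector $r$ over the states visited before the end of the leg satisfies (6). It therefore equals $z_i^t(y)$. For $q=\infty$ it is the exact correction. Taking $r=(I-P)f$ shows that legs have transition matrix $T$. Taking $r=\beta$ and using Lemma 4 shows that a leg has expected cost at most $3$.

Let $m=\lceil80k\Lambda\rceil$. A *round* consists of a number of legs chosen uniformly in $\{1,\dots,m\}$. Since the cost is subadditive, a round has expected cost at most $3(m+1)/2$. Its transition matrix is $\bar T_m$. By Theorem 2 and duality, $\bar T_m$ at least halves the $1$-norm of every row vector with sum zero.

For $y\ne y'$, let $\xi_j=(e_y-e_{y'})^T\bar T_m^j$, where $e_y$ is a coordinate vector. We arrange that after $j$ rounds the unstopped parts of the two chains have distributions $\xi_j^+$ and $\xi_j^-$, the positive and negative parts of $\xi_j$. One more round produces $\mu=\xi_j^+\bar T_m$ and $\mu'=\xi_j^-\bar T_m$. At a state $a$, stop the first chain with probability $\min\{\mu_a,\mu'_a\}/\mu_a$, and the second with probability $\min\{\mu_a,\mu'_a\}/\mu'_a$. The stopped parts agree, and the remaining parts are $\xi_{j+1}^\pm$.

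The mass of $\xi_j^\pm$ is at most $2^{-j}$, so each chain uses at most two rounds in expectation. Hence $\Gamma\le6(m+1)\le500k\Lambda$. $\square$

Finally we replace the outer mean by the customary shift. For $q=\infty$, $T_\delta$ is exactly the iteration matrix of (2).

**Theorem 4.** *Let $\omega>0$ and $0<\delta<1$. Let $T'=\sum_aF_a(I-B_aA)$ be the iteration matrix of any stationary monotone method for the given subdomains and $q$, for instance a shifted method with the overlap removed. Then*

$$N(T_\delta)\le\frac{320^2}{\omega^2\delta(1-\delta)}\,N(T')^2,\qquad
1-\gamma(T_\delta)\ge\frac{\omega\,\delta(1-\delta)}{80\,n^2}\,\big(1-\gamma(T')\big).$$

*If $q=\infty$, the constants $320$ and $80$ may be replaced by $8$ and $2$.*

**Proof.** We may assume $\gamma(T')<1$, so that $\kappa(T')<\infty$. Theorem 1 gives $\Lambda\le8N(T')$, and (5) gives $\Lambda\le4\kappa(T')$. By Theorem 2 and Lemma 3(d),

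$$\kappa(T)\le\frac{160\,N(T')}{\omega},\qquad \kappa(T)\le\frac{80\,n}{\omega(1-\gamma(T'))}.$$

For $q=\infty$ both right sides may be divided by $40$. Now apply Lemma 3(b) and (c). $\square$

## 4. Examples and an application

In this section the blocks have size one. In the examples, $A=I-P$ with $P$ irreducible and row stochastic. Each is the scaled form of a stationary distribution problem: if $\pi^TP=\pi^T$ with $\pi>0$, then $\mathrm{Diag}(\pi)\,P\,\mathrm{Diag}(\pi)^{-1}$ is column stochastic.

**Example 1.** Both orders in Theorem 4 are attained with two subdomains and exact solves. Fix $\delta$, and let $n\ge6$ be even. On the states $0,\dots,n-1$, let $P$ move from $j$ to $j+1$ modulo $n$, with one exception: from $1$ it moves to $2$ with probability $\varepsilon$, and to $0$ otherwise.

First take the even states and the odd states as subdomains. Every transition changes subdomain, so (2) has iteration matrix $P_\delta$. For $\varepsilon=0$, the eigenvalues of $P$ are $1$ and $-1$, both simple, and $0$. Thus

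$$\gamma(P_\delta)=\max\{1-\delta,|1-2\delta|\}<1 .$$

Moreover $P^jf+P^{j+1}f$ is constant for $j\ge n$. The binomial expansion then gives

$$[P_\delta^lf]\le\Big(|1-2\delta|^l+2\sum_{j<n}\binom lj\delta^j(1-\delta)^{l-j}\Big)[f].$$

The factor is at most $1/4$ for some $l=O(n)$. By continuity, for each $n$ there is an $\varepsilon>0$ for which $N(P_\delta)=O(n)$ and $1-\gamma(P_\delta)\ge c>0$. The constants depend only on $\delta$.

Now let both subdomains contain the states $0$ and $1$, with equal weights. A leg from $j$, $2\le j\le n-2$, ends at $j+1$, and a leg from $n-1$ ends at $2$. So $T$ has the eigenvalue $\exp(2\pi\mathrm i/(n-2))$, and

$$\gamma(T_\delta)^2\ge1-4\delta(1-\delta)\sin^2\frac{\pi}{n-2}.$$

Therefore $1-\gamma(T_\delta)=O(n^{-2})$. Since $\gamma(T_\delta)^{N(T_\delta)}\le1/2$, also $N(T_\delta)=\Omega(n^2)$. Sharing two unknowns has squared the iteration count. By Corollary 1, method (3) with the same overlap needs only $O(n)$ iterations.

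**Example 2.** Without the inner mean, overlap can cause an unbounded slowdown at fixed $n$. Let $2\le q<\infty$. On the states $0,\dots,2q+1$, let $P$ make the transitions

$$j\to q+j\ \ (1\le j\le q),\qquad q+j\to j+1\ \ (1\le j<q),\qquad 0\to2q+1\to1.$$

From $2q$ it moves to $0$ with probability $\varepsilon$, and to $1$ otherwise.

For the subdomains $\{0,\dots,q\}$ and $\{q+1,\dots,2q+1\}$, every transition changes subdomain, so (2) has iteration matrix $P_\delta$. At $\varepsilon=0$ the chain has a single closed class, a cycle of length $2q$. Hence $\gamma(P_\delta)$ stays away from $1$, and $N(P_\delta)$ stays bounded, as $\varepsilon\to0$.

Enlarge the subdomains to $\{0,\dots,2q\}$ and $\{1,\dots,2q+1\}$. The local results in (2) correspond to legs with initial counter $2q$. For $\varepsilon=0$, such a leg starting at any of $q+1,\dots,2q$ makes exactly one tour of the cycle. These $q$ states are absorbing for the iteration matrix, so its eigenvalue $1$ is multiple. The matrix depends polynomially on $\varepsilon$. Thus a second eigenvalue tends to $1$ as $\varepsilon\to0$, and the iteration count is unbounded, even if an outer mean is taken.

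**Example 3.** The factor $1/\omega$ in Theorem 2 is necessary. Let $P$ be the cyclic permutation $i\to i+1$ modulo $4$, and take $W_i=\{i,i+1\}$ with exact solves. Let $E_i$ give weight $1-\omega$ to $i$ and weight $\omega\le1/2$ to $i+1$. Then

$$T=(1-\omega)P^2+\omega P$$

has the eigenvalue $1-2\omega$. So (3) needs at least $1/(4\omega)$ iterations, while $\Lambda$ does not depend on $\omega$. For $\omega=0$, which gives restricted additive Schwarz, there are fixed points that do not solve (1).

These examples show that each of the three means in (3) is needed.

We turn to the benefit of overlap for nearly completely decomposable chains. Let $A=A_0+\varepsilon A_1$ be an irreducible singular M-matrix with zero column sums for all small $\varepsilon>0$. Suppose that $A_0$ is, up to a symmetric permutation, a direct sum of at least two irreducible singular M-matrices, each of order at least two. Their index sets are the *aggregates*. Classical fast methods use the aggregates as blocks [20]. Here the subdomains are arbitrary, and we call an aggregate *cut* if no subdomain contains it.

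**Theorem 5.** *For such a family, with fixed subdomains and blocks of size one, as $\varepsilon\to0$,*

$$\Lambda\asymp\begin{cases}1/\varepsilon&\text{if at least two aggregates are cut},\\[2pt] 1+1/(q\varepsilon)&\text{otherwise.}\end{cases}$$

*The constants are independent of $\varepsilon$ and of $1\le q\le\infty$. The same orders hold for the iteration counts of the best monotone method and of (3) with equal weights.*

**Proof.** The equations $Av=0$ show that the components of $v$ within one aggregate are comparable, uniformly in $\varepsilon$. Summing these equations over an aggregate equates its inflow and outflow, whose coefficients are fixed multiples of $\varepsilon$. By irreducibility, all components of $v$ are comparable. Hence the entries of $P$ on the edges of $A_0$ are of order one, and its nonzero entries between aggregates are of order $\varepsilon$.

Fix a state $y^*$ with hitting time $\tau$. From any state of its aggregate, the chain reaches $y^*$ within $n$ steps with probability bounded below. So the expected time spent in that aggregate before $\tau$ is $O(1)$. A sojourn in any aggregate has mean length $O(1/\varepsilon)$, and it ends through each possible outgoing edge with probability bounded below. Thus the expected number of sojourns before $\tau$ is $O(1)$, and $\mathbb E\tau=O(1/\varepsilon)$.

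Stopping both walks at $\tau$ gives $\Gamma=O(1/\varepsilon)$. If at most one aggregate is cut, choose $y^*$ in it, or anywhere if there is none. Each sojourn in another aggregate lies in one subdomain, so $\mathbb E\nu_\tau=O(1)$ and $\Gamma=O(1+1/(q\varepsilon))$. Theorem 3 gives the upper bounds.

For the lower bounds, take two aggregates, both cut if possible. In each, choose a predecessor of its smallest state in the graph of $A_0$. The chosen states $y_1,y_2$ have $\beta(y_1)$ and $\beta(y_2)$ bounded below. Let $f(y)$ be the probability of reaching $y_1$ before $y_2$ from $y$. Then $[f]=1/2$, and $(I-P)f$ vanishes except at $y_1$ and $y_2$. At these states it is $O(\varepsilon)$, since the chain leaves the aggregate before returning with probability $O(\varepsilon)$.

Thus $|Af|\le C\varepsilon D\beta$ for a constant $C$. Taking $h_i=f$ and rescaling gives $\Lambda\ge1/(2Cq\varepsilon)$. Also $\Lambda\ge1$.

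If both aggregates are cut, each $W_i$ omits a state of each of them. The expected number of visits to $y_1$ and $y_2$ before leaving $W_i$ is then $O(1)$. So the exact corrections $z_i$ of $f$ are $O(\varepsilon)$. Taking $h_i=f-z_i$ and rescaling gives $\Lambda=\Omega(1/\varepsilon)$.

The last assertion follows from Theorems 1 and 2. $\square$

In this setting, overlap improves the order of the count exactly when it leaves at most one aggregate cut and $q$ is large. The gain over subdomains that cut two aggregates is then of order $\min\{q,1/\varepsilon\}$.

## 5. Conclusions

For irreducible singular M-matrices, the single quantity $\Lambda$ describes the joint effect of overlap and inner iterations on monotone two-stage methods. Within a factor $O(k)$ it is the least number of outer iterations needed to halve the error, and the averaged method attains it. For the shifted method with exact solves and fixed $\delta$ and $\omega>0$, the worst effect of overlap is a squaring of the count and a factor of order $n^2$ in the spectral gap. With two or more unaveraged inner iterations, the effect is unbounded.

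The optimality statements concern a fixed error reduction from the worst initial vector. They count outer iterations, so the extra local work caused by overlap has to be weighed separately. The numerical constants have not been optimized.
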